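# Soft Policy Gradient with Local Variance: A Global Factor Prevents Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian policy can learn a global action variance, a local variance for each state, or their product. The last two choices represent the same policies. We show that they behave in opposite ways under the reparametrized soft policy gradient, with linear features, a smooth strongly concave critic and a small constant step size $\eta$. If the variance is purely local and two states have overlapping mean features, the entropy almost surely tends to $-\infty$ along a set of times of density one. This holds for every temperature and batch size. With the global factor, the average expected optimality gap over $T$ steps is $O(\eta+1/(\eta T))$, without projection or clipping. Both facts follow from one criterion: for generic mean features, a stationary distribution exists exactly when the kernel of the log-variance features is entrywise positive. We also show that clipping the local factor eventually disables it, and that the likelihood-ratio gradient can be unstable even with a global variance.

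## 1 Introduction

Entropy regularization is meant to keep a policy from collapsing. In continuous control it acts through the variance of a Gaussian, so the way this variance is learned matters. Liu, Gu and Liu [1] derive a soft policy gradient (SPG), identify its reparametrized form (SDDPG) with Soft Actor-Critic [2], and list four schemes for the variance. They regard a global variance as too restrictive and a local one as too noisy. They propose a global variance multiplied by a local scale, which may be clipped. The global factor adds no representation capacity to a local variance. Can it nevertheless change the outcome of training?

To our knowledge this question has not been studied. First, the comparisons of global and local variance that we know are empirical. Andrychowicz et al. [3] find no clear difference between them, and report numerical failures when the standard deviation is an unclipped exponential. Second, Han and Yang [4] show that policy gradient noise is far from uniform in the parameters, which warns against assuming that it is bounded. Finally, the closest convergence theorems come from Gaussian variational inference, which uses the same estimator. They require projections or proximal steps [5, 6, 7], or a global smoothness condition [6] that fails for an exponential scale and a strongly concave critic.

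In this paper we show that the global factor decides between stability and collapse. A rare large action displaces the shared mean and lowers the variance at its own state. Another state can turn that displacement into an enormous variance, and its next update then overshoots towards zero variance. A global factor lowers all variances at the first event. The main work is to prove that no longer sequence of events can defeat this protection.

## 2 Background

### 2.1 MDP and Critic

We use the following model.

- $\mathcal S$ is a set of $n$ states, sampled from a distribution $\rho>0$.
- Actions lie in $\mathbb R^k$.
- The critic is $q(s,a)=-f_s(a)$, where $f_s\in C^2$ and $mI\preceq\nabla^2f_s\preceq LI$ with $m>0$.

This describes actor training against a fixed critic and replay buffer. It also describes SDDPG with an exact critic when the next state has law $\rho$ whatever the action. In that case the soft action value and the reward have the same action gradient.

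### 2.2 Gaussian Policies

The action at $s$ is $\mu_s+\sigma_s\epsilon$, where $\epsilon\sim\mathcal N(0,I)$ and
$$\mu_s=\Phi_sw,\qquad x_s:=\log\sigma_s=\langle\psi_s,\theta\rangle,\qquad \|\Phi_s\|\le1 .$$
We assume that a global variance is representable: some $v$ satisfies $\langle v,\psi_s\rangle=1$ for all $s$. The *variance kernel* is $K_{ss'}=\langle\psi_s,\psi_{s'}\rangle$. A global variance, a tabular local variance and their product have kernels $\mathbf{11}^\top$, $I$ and $I+\mathbf{11}^\top$. Two states *overlap* if $\Phi_{s'}\Phi_s^\top\ne0$.

Parameter directions orthogonal to all features neither move nor affect the policy, so we discard them. Then $|w|^2\asymp\sum_s|\mu_s|^2$ and $|\theta|\asymp\sum_s|x_s|$. We write $z=(w,\theta)$ and $X=\max_sx_s$.

### 2.3 Soft Policy Gradient

Let $\alpha>0$ denote the temperature multiplied by $k$. Up to a constant, the objective is
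$$J(z)=\sum_s\rho(s)\big[-\mathbb Ef_s(\mu_s+\sigma_s\epsilon)+\alpha x_s\big].$$
Each step draws $B$ independent pairs $(s_i,\epsilon_i)$. Put $u_i=\sigma_{s_i}\epsilon_i$, $a_i=\mu_{s_i}+u_i$ and $g_i=\nabla f_{s_i}(a_i)$. The SDDPG update is
$$w'=w-\frac\eta B\sum_i\Phi_{s_i}^\top g_i,\qquad \theta'=\theta+\sum_i\Delta_i\psi_{s_i},\qquad \Delta_i=\frac\eta B\big(\alpha-\langle g_i,u_i\rangle\big).\tag{1}$$

Unless stated otherwise, positive constants $c,C$ and the meaning of "small $\eta$" depend only on the model, $\alpha$ and $B$. Constants $C_0$ may also depend on the initial point $z_0$. Constants may change from line to line.

Strong convexity and smoothness give
$$cP-C\le-J\le C(1+P),\qquad P(z):=|w|^2+\sum_s(\sigma_s^2+|x_s|),\tag{2}$$
$$\langle g_i,u_i\rangle\ge m|u_i|^2+\langle\nabla f_{s_i}(\mu_{s_i}),u_i\rangle\ge-C(1+|w|^2).\tag{3}$$
Define $d=\frac\eta B\sum_i|a_i|^2$ and $\mathcal C_M=\{z:\max_s(|\mu_s|^2+\sigma_s^2)\le M\}$. Then, with $c$ independent of $M$,
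$$\Pr(d\ge\eta M/B\mid z)\ge c\qquad\text{for }z\notin\mathcal C_M.\tag{4}$$
Indeed, it suffices that $s_1$ attains the maximum and that the component of $\epsilon_1$ along $\mu_{s_1}$ is at least $1$. If $\mu_{s_1}=0$, any direction will do.

## 3 The Variance Stability Theorem

We begin with an inequality used on both sides of the criterion. Let $W=\langle v,\theta\rangle+|w|^2/2$. Expanding the square in (1) gives
$$W'-W\le\frac\eta B\sum_i\Big(\alpha-\langle g_i,a_i\rangle+\frac\eta2|g_i|^2\Big).$$
Write $g_i=\nabla f_{s_i}(0)+Ha_i$ with $mI\preceq H\preceq LI$. For $\eta\le1/L$ we have $H-\eta H^2/2\succeq mI/2$, and hence
$$W'-W\le C\eta-\tfrac m4d.\tag{5}$$
This does not bound the variances, because one very negative $x_s$ can hide a very large one.

### 3.1 Positive Kernels

Assume that every entry of $K$ is positive and that $\eta$ is small.

**1. A deterministic bound.** Put $\kappa=\min K_{ss'}/\max|\psi_s|$ and
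$$\nu(y)=\max_s\langle\psi_s,y\rangle+\kappa|y|.$$
This function is subadditive and positively homogeneous. It satisfies $\nu(y)\le C|y|$ and $\nu(-\psi_s)\le0$. Thus an update that lowers the variances, however large, has nonpositive $\nu$.

*Claim.* Suppose that vectors $y_0,\dots,y_T$, sets $A_t\subseteq\mathcal S$ and a number $h\ge0$ satisfy, for $t<T$,
$$y_{t+1}-y_t\in\operatorname{span}\{\psi_s:s\in A_t\},\qquad\nu(y_{t+1}-y_t)\le h,\qquad|\langle\psi_s,y_t\rangle|\le h\ \ (s\in A_t).$$
Then $\nu(y_T-y_0)\le Ch$, uniformly in $T$.

We induct on the size of $E=\bigcup_tA_t$, in the spirit of the boundedness theorems for perceptrons and affine projections [8, 9]. The empty case is trivial. Cut the steps into successive shortest blocks in which every state of $E$ occurs, followed by an incomplete remainder. A run of steps inside one block or the remainder uses fewer than $|E|$ states once its last step is deleted. By induction, its displacement has $\nu\le C'h$.

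Call a block interior if it has complete blocks on both sides. Let $t$ be a time in such a block, endpoints included. Each $s\in E$ occurs at a time $t_-$ in the preceding block and at a time $t_+$ in the following block. Since $\langle\psi_s,y\rangle\le\nu(y)$,
$$-h-2C'h\le\langle\psi_s,y_{t_+}\rangle-2C'h\le\langle\psi_s,y_t\rangle\le\langle\psi_s,y_{t_-}\rangle+2C'h\le h+2C'h.$$
The total displacement over the interior blocks lies in $\operatorname{span}\{\psi_s:s\in E\}$, and its inner products with these vectors are $O(h)$. Its norm is therefore $O(h)$. The first block, the last complete block and the remainder add at most $3C'h$ to $\nu$. This proves the claim.

**2. A bound along every sample path.** Fix $\tau<T$. In this step, sums over $t$ range over $\tau\le t<T$. Set
$$R=\max_{\tau\le t\le T}|w_t|,\qquad\lambda=\log(1/\eta),\qquad Q_t=\frac\eta B\sum_i(1+|a_i|)(1+|\epsilon_i|).$$
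Let $Y_t$ be the largest sampled $x_{s_i}$ at step $t$ if it exceeds $\lambda$, and $0$ otherwise. By (3), every partial sum of the terms $\Delta_i\psi_{s_i}$ of one update has $\nu\le D:=C\eta(1+R^2)$.

For an integer $N$, consider the levels $h_j=2^j(\lambda+D)$ with $1\le j\le N$. Let $n_j$ count the steps with $Y_t>h_j$. Then $\sum_jh_jn_j\le2\sum_tY_t$, so we can choose $j$ with $h_jn_j\le\frac2N\sum_tY_t$.

Take any subinterval of $[\tau,T]$ and remove its steps with $Y_t>h_j$. Each removed step has $\nu\le h_j$, and at most $n_j+1$ runs remain. Let $e_t$ be the contribution to $\theta_{t+1}-\theta_t$ of the samples with $x_{s_i}\le0$. Then $|e_t|\le CQ_t$.

Within a run, let $y_t$ be $\theta_t$ minus the sum of the earlier $e$'s of that run. Let $A_t$ consist of the sampled states with $0<x_s\le h_j$. The claim applies with $h=h_j+C\sum_{\rm run}Q_t$. Restoring the $e_t$ and adding the pieces gives
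$$\nu(\theta_{t_2}-\theta_{t_1})\le Z:=C\Big[2^N(\lambda+D)+\sum_t\Big(Q_t+\frac{Y_t}N\Big)\Big]\qquad(\tau\le t_1\le t_2\le T),$$
where $C$ does not depend on $N$.

Now suppose $X_T\ge0$, and let $s$ attain this maximum. For every $t\in[\tau,T]$,
$$X_T-X_\tau\le\langle\psi_s,\theta_t-\theta_\tau\rangle+\langle\psi_s,\theta_T-\theta_t\rangle\le2Z-\kappa|\theta_t-\theta_\tau|.$$
Thus $X_T$ and $\kappa|\theta_t-\theta_\tau|$ are both at most $X_\tau^++2Z$. Sum (5) from $\tau$ to a time attaining $R$, and also from $\tau$ to $T$. Using $\eta\le Q_t$, we obtain
$$6X_T+2R^2+3\sum_td_t\le C_1\Big[|w_\tau|^2+X_\tau^++2^N(\lambda+D)+\sum_t\Big(Q_t+\frac{Y_t}N\Big)\Big],$$
with $C_1$ independent of $N$. Fix $N\ge12C_1$, and then take $\eta$ so small that $C_12^ND\le1+R^2$. On $\{X_T\ge0\}$ we have
$$6X_T+R^2\le C(|w_\tau|^2+X_\tau^++\lambda)+\sum_t\xi_t,\tag{6}$$
where
$$\xi_t=(C_1Q_t-d_t)+(Y_t/12-d_t)-d_t .$$

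**3. An exponential moment.** We bound the three parts of $\xi_t$, writing $\mathbb E_t$ for expectation given the past.

- Since $C_1Q_t-d_t\le\frac{C\eta}B\sum_i(1+|\epsilon_i|^2)$, we have $\mathbb E_te^{3(C_1Q_t-d_t)}\le1+C\eta$.
- A Gaussian action with any mean satisfies $\mathbb Ee^{-\beta|a|^2}\le(1+2\beta\sigma^2)^{-1/2}$. Condition on the sampled states. If $Y_t>\lambda$, the expectation of $e^{Y_t/4-3d_t}$ is at most $\sqrt{B/\eta}\,e^{-3Y_t/4}\le\sqrt B\,\eta^{1/4}\le1$. If $Y_t=0$, it is also at most $1$.
- Always $e^{-3d_t}\le1$. By (4), $\mathbb E_te^{-3d_t}\le1-c\eta M$ outside $\mathcal C_M$, provided $\eta M\le1$.

Fix a large $M$. Hölder's inequality gives $\mathbb E_te^{\xi_t}\le2$ everywhere and $\mathbb E_te^{\xi_t}\le e^{-\eta}$ outside $\mathcal C_M$.

Apply (6) with $\tau$ the last time before $T$ spent in $\mathcal C_M$, or $\tau=0$ if there is none. Then $|w_\tau|^2+X_\tau^+\le C_0$. For each fixed $j<T$, successive conditioning gives
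$$\mathbb E\Big[e^{\xi_j+\dots+\xi_{T-1}};\ z_t\notin\mathcal C_M\text{ for }j<t<T\Big]\le2e^{-\eta(T-1-j)}.$$
Summing over the possible values $j$ of $\tau$ yields, for all $T\ge1$,
$$\mathbb E\big[e^{6X_T+|w_{T-1}|^2};\ X_T\ge0\big]\le C_0\eta^{-C}.\tag{7}$$

**4. Moments uniform in the step size.** Let $V=\sum_s\sigma_s^6$ and $S_T=\max_{t\le T}\mathbb EV_t$, which is finite by (7). Write $F=-J$. Strong convexity and smoothness give
$$\langle\nabla_wF,w\rangle\ge c|w|^2-C|w|(1+e^X).\tag{8}$$
By Taylor's formula and Young's inequality,
$$\begin{aligned}\mathbb E_t|w_{t+1}|^6&\le|w_t|^6-6\eta|w_t|^4\langle\nabla_wF,w_t\rangle+C\eta^2(1+|w_t|+e^{X_t})^6\\&\le(1-c\eta)|w_t|^6+C\eta(1+V_t).\end{aligned}$$
Hence $\mathbb E|w_t|^6\le C_0(1+S_T)$ for $t\le T$.

A sample at $s'$ multiplies $\sigma_s^6$ by $e^{6K_{ss'}\Delta_i}$. Put $\beta=6\eta K_{ss'}/B$, $b=\nabla f_{s'}(\mu_{s'})$ and $A=2\beta m\sigma_{s'}^2$. Suppose $|w_t|^2\le c_1/\eta$, with $c_1$ small enough that $\beta|b|^2\le m$. By (3) and a Gaussian integral, the mean of this factor is at most
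$$e^{\beta\alpha}(1+A)^{-k/2}\exp\Big(\frac{\beta|b|^2}{4m}\frac A{1+A}\Big)\le e^{\beta\alpha}(1+A)^{-1/4}.$$
The samples are independent, so
$$\mathbb E_t(\sigma_s')^6\le\sigma_s^6e^{C\eta}\big[1-\rho(s)+\rho(s)(1+c\eta\sigma_s^2)^{-1/4}\big].$$
The multiplier is at most $1-\eta$ once $\sigma_s$ exceeds a large constant. Thus $\mathbb E_tV_{t+1}\le(1-\eta)V_t+C\eta$ on $\{|w_t|^2\le c_1/\eta\}$.

On the complement, use $V_{t+1}\le n+ne^{6X_{t+1}}\mathbf 1\{X_{t+1}\ge0\}$. Markov's inequality and (7) bound its contribution to $\mathbb EV_{t+1}$ by $C\eta\,\mathbb E|w_t|^2+C_0\eta^{-C}e^{-c_1/\eta}$. Altogether,
$$\mathbb EV_{t+1}\le(1-\eta)\mathbb EV_t+C_0\eta(1+S_T^{1/3})\qquad(t<T).$$
So $S_T\le C_0(1+S_T^{1/3})$, and
$$\sup_t\mathbb E\big[|w_t|^6+V_t\big]\le C_0.\tag{9}$$

**5. Entropy and optimality.** Put $\delta=\eta+1/(\eta T)$. The vector $G_t=(z_t-z_{t+1})/\eta$ is unbiased for $\nabla F(z_t)$, and (9) gives $\mathbb E|G_t|^3\le C_0$.

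Stein's identity gives $\partial F/\partial x_s=\rho(s)(\chi_s\sigma_s^2-\alpha)$, where $\chi_s=\mathbb E\operatorname{tr}\nabla^2f_s\in[km,kL]$. Therefore, for a fixed $\theta^*$,
$$I(z):=\langle\nabla_\theta F,\theta-\theta^*\rangle\ge c\sum_s(\sigma_s^2+|x_s|)-C.\tag{10}$$
Direct differentiation gives $\|\nabla^2F\|\le C(1+e^{2X})$. On the segment from $z_t$ to $z_{t+1}$, we have $X\le\max(X_t,X_{t+1})$. Taylor's formula, Hölder's inequality and (9) now give
$$\mathbb EF(z_{t+1})\le\mathbb EF(z_t)-\eta\,\mathbb E|\nabla F(z_t)|^2+C_0\eta^2.$$
Similarly, $\mathbb E|\theta_{t+1}-\theta^*|^2\le\mathbb E|\theta_t-\theta^*|^2-2\eta\,\mathbb EI(z_t)+C_0\eta^2$. Telescoping yields
$$\frac1T\sum_{t<T}\mathbb E|\nabla F(z_t)|^2\le C_0\delta,\qquad\frac1T\sum_{t<T}\mathbb EI(z_t)\le C_0\delta.\tag{11}$$
With $\theta^*=0$, (10) and (11) bound the average of $\mathbb E\sum_s|x_s|$ by $C_0(1+\delta)$.

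Suppose also that the distinct vectors among the $\psi_s$ are linearly independent. Then $w$ and the corresponding $\sigma_s$ are free coordinates, and in them $F$ has a positive definite Hessian. By (2), $F$ has a minimizer $z^*=(w^*,\theta^*)$. It is the only stationary point, and it is nondegenerate. Use this $\theta^*$ in $I$.

From (8), $|w|^2\le C(1+e^{2X}+|\nabla F|^2)$. Together with (2) and (10), this gives $F-F(z^*)\le C_2(I+|\nabla F|^2)$ outside a compact set. On that set, $|\nabla F|\ge c|z-z^*|$, while $F-F(z^*)$ and $|I|$ are $O(|z-z^*|^2)$. Hence $F-F(z^*)\le C_2I+C|\nabla F|^2$ everywhere. With (11), we have proved the following.

**Theorem 1 (stability).** *Suppose every entry of $K$ is positive. There is $\eta_0>0$, independent of $z_0$, such that for all $0<\eta\le\eta_0$ and $T\ge1$:*

1. *The moment bound (9) holds, and $\frac1T\sum_{t<T}\mathbb E\sum_s|\log\sigma_{s,t}|\le C_0\big(1+\frac1{\eta T}\big)$.*
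2. *$\frac1T\sum_{t<T}\mathbb E|\nabla J(z_t)|^2\le C_0\big(\eta+\frac1{\eta T}\big)$.*
3. *If the distinct $\psi_s$ are linearly independent, then*
$$\frac1T\sum_{t<T}\mathbb E\big[\max J-J(z_t)\big]\le C_0\Big(\eta+\frac1{\eta T}\Big).$$

The proof of part 1 never compares the critics of different steps. Part 1 therefore holds when the critic and $\rho$ change as arbitrary functions of the past, provided $m$, $L$, an upper bound on $|\nabla f_s(0)|$ and a positive lower bound on $\rho$ are uniform.

### 3.2 Kernels with a Nonpositive Entry

Assume now that two overlapping states satisfy $K_{ss'}\le0$, and fix any $\eta\in(0,1/L]$. Constants in this subsection may depend on $\eta$. We say that a sequence tends to $-\infty$ *in density* if, for every level, the fraction of times spent above that level tends to zero.

**1. A stationary law would have finite variance moments.** Suppose the chain is stationary, and let $[W]_N$ be $W$ truncated to $[-N,N]$. By (5), $C\eta-[W_1]_N+[W_0]_N$ is nonnegative with mean $C\eta$. Fatou's lemma gives $\frac m4\mathbb Ed\le C\eta$. In particular, $\mathbb E\sigma_{s'}^2<\infty$.

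**2. Large variances are reachable.** Suppose a batch lies entirely at one state $j$, with all actions at the minimizer of $f_j$. It fixes $w$ and adds $\eta\alpha\psi_j$ to $\theta$. Any finite sequence of such moves is approximated with positive probability, since the actions have positive densities.

The minimum-norm point of $\operatorname{conv}\{\psi_j\}$ is nonzero, because its inner product with $v$ is $1$. It therefore has a positive inner product with every $\psi_j$. Approximating its weights by rationals gives a sequence of moves that raises all variances. So, for every $M$, the set $U_M=\{\sigma_s,\sigma_{s'}>M\}$ is reached from every point with positive probability. Every stationary law gives it positive mass.

**3. From $U_M$, the variance has infinite mean.** We use rare Gaussian events, as in the divergence argument of [10]. Fix a start in $U_M$ and let $r\to\infty$. Here $c$ and $C$ depend on neither $M$ nor the start.

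Choose a unit vector $e$ with $\Phi_{s'}\Phi_s^\top e\ne0$. The point $a(r)=(\nabla f_s)^{-1}(re)$ has norm of order $r$. With probability at least $e^{-Cr^2/M^2}$, the whole batch lies at $s$ with actions within distance $1$ of $a(r)$. Then $g_i=re+O(1)$ and $\sum_i\Delta_i\le-cr^2$. If $K_{ss'}<0$, this makes $x_{s'}\ge cr^2$.

If $K_{ss'}=0$, then $\sigma_{s'}$ is unchanged, and the new mean $\mu'$ at $s'$ satisfies $cr\le|\mu'|\le Cr$. With probability at least $e^{-Cr^2/M^2}$, the next batch lies at $s'$ with actions within distance $1$ of $\mu'/2$. For these actions,
$$\langle g_i,u_i\rangle\le-m|\mu'|^2/4+O(r),$$
so again $x_{s'}\ge cr^2$.

After one step in the first case and two in the second, $\mathbb E\sigma_{s'}^2\ge\exp(2cr^2-Cr^2/M^2)$ for all large $r$. For large $M$ this expectation is infinite. By steps 1 and 2, there is no stationary law.

**4. Escape.** We use the classical Krylov–Bogolyubov argument (see [11, Chapter 12]). The transition operator $\mathcal T$ preserves bounded continuous functions. By the martingale strong law and separability, almost surely
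$$\frac1T\sum_{t<T}(\mathcal T\varphi-\varphi)(z_t)\to0$$
for all continuous, compactly supported $\varphi\ge0$. Every vague limit $\Pi$ of the empirical measures thus satisfies $\Pi\mathcal T\le\Pi$. The two sides have equal mass, so $\Pi$ is invariant and must be zero. Hence every compact set is visited with density zero. By (2), $J(z_t)\to-\infty$ in density.

**5. The direction of escape.** Let $K=I$, so that $W=\sum_sx_s+|w|^2/2$. Fix $N,H>0$. By (5), the process $\max(W_t,-N-H)$ has increments at most
$$C\eta-H\,\mathbf 1\{W_t\ge-N,\ md_t/4\ge H\}.$$
It is bounded below, so the event in the indicator has upper density at most $C\eta/H$.

Take $M=4BH/(m\eta)$. By (4) and the martingale strong law, $\{W_t\ge-N,\ z_t\notin\mathcal C_M\}$ has upper density at most $C\eta/(cH)$. The set $\{W\ge-N\}\cap\mathcal C_M$ is compact, so it is visited with density zero. Letting $H\to\infty$ shows that $W_t\to-\infty$ in density. This proves the second half of the criterion.

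**Theorem 2 (collapse).** *Suppose $K_{ss'}\le0$ for two overlapping states. For all $\alpha>0$, $B\ge1$ and $0<\eta\le1/L$, the update (1) has no stationary distribution. From every start, $\mathbb EJ(z_t)=-\infty$ for some $t$, and almost surely $J(z_t)\to-\infty$ in density. For a purely local variance, also $\sum_s\log\sigma_{s,t}\to-\infty$ in density almost surely.*

For a positive kernel, part 1 of Theorem 1 excludes the escape in step 4, so a stationary law exists. For generic mean features all states overlap, and the two theorems cover every case.

**Corollary.** *If all states overlap and $\eta$ is small, then (1) has a stationary distribution if and only if every entry of $K$ is positive.*

### 3.3 SPG ≠ SDDPG

The likelihood-ratio and reparametrized gradients of [1] have the same expectation. We show that Theorem 1 does not transfer from one to the other.

Take one state, $k=1$ and $q(a)=-a^2/2$, with parameters $\mu$ and $x=\log\sigma$. With the exact value baseline and the exact entropy gradient, SPG reads
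$$\begin{aligned}\mu'&=\mu-\frac\eta B\sum_i\Big[\mu\epsilon_i^2+\tfrac12\sigma\epsilon_i(\epsilon_i^2-1)\Big],\\ x'&=x+\eta\alpha-\frac\eta B\sum_i\Big[\mu\sigma\epsilon_i(\epsilon_i^2-1)+\tfrac12\sigma^2(\epsilon_i^2-1)^2\Big].\end{aligned}\tag{12}$$
Fix $\eta>0$ and a compact set of starts, on which constants may depend. For large $r$, prescribe the noise of successive batches as follows.

1. Take all $\epsilon_i\in[r,r+1]$. Then $|\mu|=\Theta(r^3)$ and $x=-\Theta(r^4)$.
2. Fix $j\ge2$ with $\eta j^2\ge4$. While $|\mu|\sigma<1$, take $|\epsilon_i|\in[j,j+1]$ with sign opposite to $\mu$. Each step multiplies $|\mu|$ by a factor in $[2,C]$ and raises $x$ by an amount in $[0,C]$. After $\Theta(r^4)$ steps, $1\le|\mu|\sigma\le C$ and $\sigma=e^{-\Theta(r^4)}$.
3. Take $|\epsilon_i|\in[r^2,r^2+1]$ with sign opposite to $\mu$. Now $\sigma$ equals some $\Lambda=e^{\Theta(r^6)}$, and $|\mu|\le e^{O(r^4)}$.
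4. Take $\epsilon_i\in[2,3]$. Then $x\le-4\eta\Lambda^2$ and $|\mu|\le C\Lambda$.
5. For the next $\lfloor\Lambda\rfloor$ steps, require only $|\epsilon_i|\le\Lambda$, which has probability at least $1/2$. While $x\le-2\eta\Lambda^2$, we have $|\mu|\le e^{O(\Lambda\log\Lambda)}$, so $x$ rises by at most $\eta\alpha+1$ per step. Thus $x\le-2\eta\Lambda^2$ throughout.

With probability at least $e^{-Cr^4}$, therefore, $x$ begins an excursion below zero of length at least $N=\lfloor e^{cr^6}\rfloor$ within $Cr^4$ steps. In a stationary process, such an excursion begins at a given time with probability at most $1/N$, since these events at $N$ consecutive times are disjoint. A stationary law charging our compact set would give $ce^{-Cr^4}\le Cr^4/N$. This is false for large $r$. Step 4 of Section 3.2 now yields the following.

**Theorem 3.** *For all $\eta,\alpha>0$ and $B\ge1$, the update (12) has no stationary distribution, and almost surely $J(z_t)\to-\infty$ in density.*

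## 4 Consequences

### 4.1 Temperature and Batch Size

Neither a higher temperature nor a larger batch removes the collapse in Theorem 2. Changing the signs in the kernel does. For example, a log-variance output layer with a bias and fixed nonnegative features has a positive kernel. With signed features it need not.

The collapse is driven by rare events. We do not estimate its waiting time, which may far exceed a practical training run when $\eta$ is small or $B$ is large.

### 4.2 Local Variance Scale

Theorems 1 and 2 settle the first three schemes of [1]. The fourth is $x_s=\ell_g+\min(\ell_s,0)$. We differentiate the clip as automatic differentiation does, with derivative $\mathbf 1\{\ell_s\le0\}$. A local parameter is then frozen forever once it becomes positive.

Between freezing times, the process agrees with the chain (1) whose features are $e_g+e_s$ at free states and $e_g$ at frozen states, where the $e$'s are coordinate vectors. There are finitely many such chains, and each has a positive kernel. For small $\eta$, Theorem 1 and Fatou's lemma give $\liminf_tP(z_t)<\infty$ almost surely for each of them.

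For a free state $s$, let $p(z)$ be the probability that this chain ever reaches $\{\ell_s>0\}$ from $z$. The moves in step 2 of Section 3.2 show that $p>0$. Also $p$ is lower semicontinuous, so it is bounded below on compact sets. Thus $\limsup_tp(z_t)>0$, and Lévy's zero–one law shows that the set is reached almost surely. Applying this at most $n$ times gives the following.

**Theorem 4.** *For small $\eta$, the clipped scheme almost surely freezes all its local parameters in finite time. From then on it is the global-variance scheme.*

The resulting loss is permanent. For $f_s(a)=\beta_s|a|^2/2$, direct maximization shows that the best global variance falls short of the best local variance by
$$\frac\alpha2\Big(\log\sum_s\rho(s)\beta_s-\sum_s\rho(s)\log\beta_s\Big),$$
which is positive unless all $\beta_s$ are equal. Table 1 collects the outcomes.

**Table 1.** The four schemes under SDDPG, with small $\eta$ and at least two overlapping states.

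| Scheme | $\log\sigma_s$ | Long-run outcome |
|---|---|---|
| 1. Global | $\ell_g$ | Average gap $O(\eta)$ to the best global-variance policy |
| 2. Local | $\ell_s$ | Entropy and objective tend to $-\infty$ in density |
| 3. Global × local | $\ell_g+\ell_s$ | Average gap $O(\eta)$ to the best local-variance policy |
| 4. Global × clipped local | $\ell_g+\min(\ell_s,0)$ | Becomes scheme 1 in finite time |

## 5 Conclusion

We have shown that the long-run stability of the reparametrized soft policy gradient is governed by the signs of the variance kernel. Among the four schemes of Liu, Gu and Liu, only the unclipped product both retains a local variance and remains stable. Its redundant global factor turns an infinite optimality gap into one of order $\eta$.

These results concern plain stochastic gradient steps, fixed features and one noise scale per state. The schemes in [1] were proposed for a soft version of PPO, and its ratio clipping is not covered here. Neither are adaptive optimizers, action squashing, fixed bounds on $\log\sigma$, or separate scales for the action coordinates.
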